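# Equality-Minded Experimentation: Who Should Go First?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subjects of an experiment usually belong to the population whose welfare it is meant to improve. This paper studies a planner who assigns one of two treatments to each of $N$ individuals, learns from their bounded outcomes along the way, and evaluates all $N$ outcomes with an equality-minded rank-dependent social welfare function. The benchmark is the best rule in a class of VC-dimension $v$. If individuals must be served in random order, the minimax regret is $(v/N)^{1/3}$ up to logarithms, for every class and every non-additive welfare function with bounded weights. A conventional randomized trial attains this rate, so bandit algorithms offer essentially no improvement. Choosing *who is served first* does. We construct a staged rollout whose Gini welfare regret is at most $N^{-1/3}+(v/N)^{2/5}$ up to logarithms, for every class and with no further assumption on outcomes. Its final rule may combine several rules from the class. We show that this rate is minimax optimal in the worst case over classes, and we find the optimal exponent for every extended Gini welfare function when $v\ge N^{1/6}$.

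**Keywords:** Experimental design, Treatment choice, Gini coefficient, Contextual bandits, Minimax regret

## 1 Introduction

Kitagawa and Tetenov (2018b), henceforth KT, study how to choose an individualized treatment rule when the objective is a rank-dependent social welfare function (SWF), such as the Gini SWF. Given an experiment with $n$ subjects and a class of rules with VC-dimension $v$, they show that empirical welfare maximization (EWM) has minimax optimal regret of order $\sqrt{v/n}$. The rate is the same as for the mean outcome, which suggests that concern for inequality does not make learning harder.

That analysis takes the experiment as given and does not count the welfare of its subjects. We ask how an equality-minded planner should experiment when everyone counts. The planner serves $N$ individuals, may use earlier outcomes to decide later assignments, and applies the SWF to the distribution of all $N$ outcomes.

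For the additive SWF the answer is well known. A randomized trial followed by EWM has regret of order $(v/N)^{1/3}$. Bandit algorithms improve this to $\sqrt{v/N}$ up to logarithms, and control over the order of service does not improve the rate further. We show that inequality aversion reverses both conclusions. Throughout, outcomes and welfare weights are bounded.

Theorem 2.1 concerns individuals who are served in random order. For every non-additive equality-minded SWF and every class of rules, no adaptive design improves on a randomized trial followed by EWM by more than a factor of order $\log^2N$. The best treatment for one person depends on the outcomes of everyone else, so the planner must settle early on a target distribution. In the worst case, choosing that target is almost as hard as learning the whole rule.

Theorem 3.1, our main result, shows that a planner who chooses the order of service can do polynomially better. For the Gini SWF, a rollout in $O(\log N)$ waves has regret

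$$O\Big(\big[N^{-1/3}+(v/N)^{2/5}\big]\log^2N\Big). \tag{1.1}$$

The guarantee holds for every class and for every fixed array of covariates and bounded potential outcomes. The design experiments on individuals about whom two nearly optimal rules with similar outcome distributions disagree. Either this costs little welfare, or the two rules can be recombined into a rule whose gain pays for the experiment. The final rule may therefore lie outside the benchmark class.

Theorem 3.2 shows that (1.1) is optimal up to logarithms. The first term is necessary for every class, and the second for a worst-case class. For the extended Gini SWF with parameter $k\ge3$ and $v\ge N^{1/6}$, the optimal exponent of $v/N$ is $(k-1)/(3k-4)$. It falls from $2/5$ toward $1/3$ as inequality aversion grows.

Section 2 sets up the problem and analyzes designs with a fixed order of service. Section 3 presents the staged rollout and its optimality. All proofs are in the appendix.

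### 1.1 Related Literature

We follow the regret approach to treatment choice of Manski (2004) and Kitagawa and Tetenov (2018a). Distributional objectives are studied by KT, Fan et al. (2025), Terschuur (2025) and Ai et al. (2026), all with a given sample. Kasy and Sautmann (2021), Kock et al. (2023) and Higbee (2026) design experiments to inform a later policy. Counting the subjects' own welfare goes back at least to Anscombe (1963). Beygelzimer et al. (2011) obtain the square-root rate for additive welfare and VC classes.

The closest work concerns bandits without covariates whose objective depends on the empirical distribution of all rewards (Sani et al. (2012), Vakili and Zhao (2016), Cassel et al. (2018)). The first two papers identify the $N^{-1/3}$ barrier for a mean-variance objective, and our Theorem 3.2(i) adapts that idea. Our contribution is the dependence on policy complexity and the role of the order of service, neither of which arises without covariates. Kock et al. (2022) allow Gini-type functionals but add regret across subjects, so their criterion does not register inequality between people who receive different treatments. Agrawal et al. (2016) obtain square-root rates for concave objectives. Equality-minded rank-dependent SWFs are instead convex in the outcome distribution.

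Several of our tools are borrowed. Elimination with variance-controlling sampling probabilities follows Dudík et al. (2011) and rests on the argument of Kiefer and Wolfowitz (1960). Katz-Samuels et al. (2021) combine such designs with chaining in active classification. Using curvature to gain from disagreement between near-optimal predictors appears in Audibert (2007) and Bousquet and Zhivotovskiy (2021). Our recombination identity quantifies the convexity argument behind KT's Theorem 2.1. The lower bound in our Theorem 2.1 uses the moment-matching method of Lepski et al. (1999) and Cai and Low (2011).

## 2 Experimental Design with Equality-Minded Social Welfare Functions

Outcomes lie in $[0,1]$. A generalized Gini SWF (Weymark (1981)) assigns to a cdf $F$ the value $\int_0^1\Lambda(F(y))\,dy$.

**Assumption 2.1 (SWF).** $\Lambda:[0,1]\to[0,1]$ is convex, non-increasing and not affine, with $\Lambda(0)=1$, $\Lambda(1)=0$ and $L\equiv|\Lambda'(0)|<\infty$.

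This is KT's assumption with the additive SWF excluded. The *extended Gini* family has $\Lambda(\tau)=(1-\tau)^{k-1}$ with $k>2$, and $k=3$ gives the standard Gini SWF.

It is convenient to use survival functions $S=1-F$. Put $\varphi(s)\equiv\Lambda(1-s)$ and

$$W(S)\equiv\int_0^1\varphi(S(y))\,dy .$$

Then $W$ is convex and $|W(S)-W(S')|\le L\|S-S'\|$, where $\|\cdot\|$ is the norm of $L^2[0,1]$ and $L\ge1$.

The population consists of $N$ independent draws $(X_i,Y_{0i},Y_{1i})$ from an unknown distribution $P$. A decision set $G\subset\mathcal X$ gives treatment 1 to those with $X\in G$. We write $W_P(G)$ for the welfare of the outcome distribution it induces under $P$.

**Assumption 2.2 (VC).** The benchmark class $\mathcal G$ of decision sets has VC-dimension $v$, with $2\le v\le N$.

The planner observes $X_1,\dots,X_N$ at the outset. A *design* $\pi$ repeatedly selects an individual who has not yet been served, assigns a treatment $D_i\in\{0,1\}$, and observes $Y_{D_ii}$. Its choices may be randomized and may depend on everything observed so far. Assignments are irreversible. When everyone has been served, the realized survival function is

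$$S^\pi(y)\equiv\frac1N\sum_{i=1}^N1\{Y_{D_ii}>y\}.$$

The regret of $\pi$ is

$$R(\pi,P)\equiv\sup_{G\in\mathcal G}W_P(G)-E\,W(S^\pi),$$

and the minimax regret is $R_N(\mathcal G)\equiv\inf_\pi\sup_PR(\pi,P)$.

A design has *fixed order* if it serves individuals in the order $1,\dots,N$. This covers trials on representative samples and all contextual bandit algorithms. Let $R_N^{\rm fix}(\mathcal G)$ be the minimax regret among fixed-order designs.

Below, $c$, $C$ and $N_0$ are positive constants that depend only on the SWF and may change between occurrences.

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, for $N\ge N_0$,*

$$\frac{c}{\log^2N}\Big(\frac vN\Big)^{1/3}\le R^{\rm fix}_N(\mathcal G)\le C\Big(\frac vN\Big)^{1/3}.$$

*The upper bound is attained by assigning the first $\lceil v^{1/3}N^{2/3}\rceil$ individuals by fair coin tosses and applying KT's EWM rule to the rest.*

*Proof.* See Appendix A.

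To see where the exponent comes from, suppose two very different outcome distributions are both nearly optimal. Since $W$ is convex, a mixture of the two can be substantially worse than either. To achieve regret $\varepsilon$, the planner must then choose between them after serving about $\varepsilon N$ people. Comparing them requires knowing how much can be gained from targeting under each, which can take nearly $v/\varepsilon^2$ observations. Equating the two numbers gives $\varepsilon^3\approx v/N$.

## 3 Staged Rollout for Equality-Minded Welfare

A planner who controls the order can postpone the assignments that would commit her to a target distribution. The difficulty is that she does not know which assignments these are, and we impose no model that would let her estimate individual treatment effects. The design below relies only on curvature of the SWF.

**Assumption 3.1 (Curvature).** There are $\alpha\ge2$ and $\lambda\in(0,1]$ such that, for all $s,s'\in[0,1]$,

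$$\tfrac12\varphi(s)+\tfrac12\varphi(s')-\varphi\big(\tfrac{s+s'}2\big)\ge\lambda|s-s'|^\alpha .$$

Every extended Gini SWF satisfies this with $\alpha=\max\{2,k-1\}$. For $k\le3$, $\varphi''$ is bounded away from zero. For $k>3$, the claim is Clarkson's inequality. Constants in upper bounds may depend on $\alpha$ and $\lambda$.

Condition on the covariates and potential outcomes, and identify each decision set with the subset of $\{1,\dots,N\}$ that it treats. The class $\mathcal G$ is then finite. For any subset $H$, write

$$H(i)\equiv1\{i\in H\},\qquad f_{di}(y)\equiv1\{Y_{di}>y\},\qquad S_H\equiv\frac1N\sum_if_{H(i)i}.$$

The welfare lost by mixing two distributions is

$$J(S,S')\equiv\tfrac12W(S)+\tfrac12W(S')-W\big(\tfrac{S+S'}2\big).$$

Assumption 3.1 and Jensen's inequality give $J(S,S')\ge\lambda\|S-S'\|^\alpha$.

Given sets $G,G',H$, define their *recombinations*

$$H^+\equiv(G\cap G')\cup\big((G\triangle G')\cap H\big),\qquad H^-\equiv(G\cap G')\cup\big((G\triangle G')\setminus H\big).$$

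Both follow $G$ and $G'$ where those agree. Elsewhere $H^+$ follows $H$ and $H^-$ does the opposite. Since $S_{H^+}+S_{H^-}=S_G+S_{G'}$,

$$\frac{W(S_{H^+})+W(S_{H^-})}2=\frac{W(S_G)+W(S_{G'})}2-J(S_G,S_{G'})+J(S_{H^+},S_{H^-}). \tag{3.1}$$

The difference $S_{H^+}-S_{H^-}$ plays two roles. If $H$ is the rule eventually adopted, it measures the distortion caused by having randomized treatment on $G\triangle G'$. By (3.1), it also measures the gain available from recombination. The design sets one against the other.

Let

$$r_N\equiv\Big(\frac{v^{1-2/\alpha}}N\Big)^{1/3}+\Big(\frac vN\Big)^{\alpha/(3\alpha-1)},\qquad b\equiv A\,r_N\log N,$$

where $A\ge1$ is a sufficiently large constant depending only on the SWF. If $b>1/4$, assign treatments arbitrarily. Otherwise put $\varepsilon_m\equiv2^{-m}$ and define $M$ by $b\le\varepsilon_M<2b$. The *staged rollout* has three steps.

**Step 1 (Preparation).** Draw independent fair coins $Z_1,\dots,Z_N\in\{0,1\}$. Set $\mathcal A_0\equiv\mathcal G$ and $S^0_G\equiv0$ for all $G$.

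**Step 2 (Experimental waves).** For $m=0,\dots,M-1$, define for $G,G'\in\mathcal A_m$

$$d_m(G,G')\equiv\varepsilon_m+J(S^m_G,S^m_{G'}).$$

Choose a probability distribution $\nu_m$ on $\mathcal A_m^2$ to maximize $\sum_i\log q_m(i)$, where

$$q_m(i)\equiv b+b\sum_{G,G'}\nu_m(G,G')\frac{1\{i\in G\triangle G'\}}{d_m(G,G')^{1/\alpha}}. \tag{3.2}$$

Note that $b\le q_m(i)\le2b\varepsilon_m^{-1/2}\le1$. Draw independent $I_{mi}\sim\mathrm{Bernoulli}(q_m(i))$. Everyone with $I_{mi}=1$ who has not yet been served receives treatment $Z_i$. For those served earlier, the recorded outcome is reused. For any set $H$, compute

$$\widehat S^{m+1}_H\equiv\frac2N\sum_i\frac{I_{mi}}{q_m(i)}1\{Z_i=H(i)\}f_{Z_ii},\qquad S^{m+1}_H\equiv\widehat S^{m+1}_H\wedge1 .$$

Retain the rules

$$\mathcal A_{m+1}\equiv\Big\{G\in\mathcal A_m:\ W(S^{m+1}_G)\ge\max_{G'\in\mathcal A_m}W(S^{m+1}_{G'})-2L\varepsilon_{m+1}\Big\}.$$

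**Step 3 (Final rule).** Let $\mathcal H_0\equiv\mathcal G$. Let $\mathcal H_{j+1}$ consist of $\mathcal H_j$ and all $H^\pm$ with $G,G'\in\mathcal G$ and $H\in\mathcal H_j$. Define

$$\Gamma_j\equiv b\vee\max\Big\{\lambda2^{-\alpha}\|S^1_{H^+}-S^1_{H^-}\|^\alpha-7L\,d_m(G,G')\Big\}, \tag{3.3}$$

where the maximum is over $m<M$, $G,G'\in\mathcal A_m$ and $H\in\mathcal H_j$.

If $\Gamma_0=b$, let $\widehat H$ be any member of $\mathcal A_M$. Otherwise take the smallest $j$ with $\Gamma_{j+1}\le2\Gamma_j$, take a maximizer in the definition of $\Gamma_j$, and let $\widehat H$ be the corresponding $H^+$ or $H^-$ according to a single fair coin. Such a $j\le M$ exists because $2^{-M-1}<\Gamma_0\le\Gamma_1\le\dots\le1$. Everyone not yet served is assigned according to $\widehat H$.

The final rule is a Boolean combination of $O(\log N)$ members of $\mathcal G$, so it uses no characteristics other than those used by $\mathcal G$. If $\mathcal G$ is closed under Boolean operations, as when it contains all rules based on a discrete covariate, then $\widehat H\in\mathcal G$.

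### 3.1 Rate Optimality of Staged Rollout

**Theorem 3.1.** *Under Assumptions 2.1, 2.2 and 3.1, for $N\ge3$ and every fixed array of covariates and potential outcomes in $[0,1]$, the staged rollout $\pi$ satisfies*

$$\max_{G\in\mathcal G}W(S_G)-E\,W(S^\pi)\le C\,r_N\log^2N,$$

*where the expectation is over the design's own randomization. Consequently $R_N(\mathcal G)\le Cr_N\log^2N$.*

*Proof.* See Appendix A.

Theorems 2.1 and 3.1 both apply to every class. If $v\asymp N^\beta$ with $0<\beta<1$, the worst-case regret of the staged rollout is therefore smaller, by a power of $N$, than that of every fixed-order design.

For the Gini SWF the exponent $2/5$ has a simple explanation. Reaching regret $\varepsilon$ still takes about $v/\varepsilon^2$ observations. If randomizing where near-optimal rules disagree cost much more than $\sqrt\varepsilon$ per observation, (3.1) would supply a gain much larger than $\varepsilon$. The relevant balance is thus $\varepsilon N\approx\sqrt\varepsilon\cdot v/\varepsilon^2$. The next theorem shows that this balance cannot be improved.

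**Theorem 3.2.** *Let Assumption 2.1 hold, $N\ge N_0$ and $2\le v\le N$.*

*(i) Every class of VC-dimension $v$ has $R_N(\mathcal G)\ge cN^{-1/3}$.*

*(ii) There is a class of VC-dimension at most $v$, on a finite covariate space, with*

$$R_N(\mathcal G)\ge c\Big(\frac v{N\log N}\Big)^{\gamma}.$$

*Here one may take (a) $\gamma=2/5$ in general; (b) $\gamma=(k-1)/(3k-4)$ for the extended Gini SWF with $k>3$; and (c) $\gamma=1/3$ if $\Lambda$ vanishes in a neighborhood of 1.*

*Proof.* See Appendix A.

Case (c) includes the mean outcome of the worst-off fraction of the population. It shows that Theorem 3.1 needs some curvature assumption.

The second term of $r_N$ dominates when $v\ge N^{\alpha/(7\alpha-2)}$, and hence whenever $v\ge N^{1/6}$. Table 1 collects the resulting rates.

**Table 1:** Minimax regret up to logarithms, in the worst case over classes of VC-dimension at most $v$.

| SWF | Fixed order | Planner chooses the order |
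|---|---|---|
| Additive | $(v/N)^{1/2}$ | $(v/N)^{1/2}$ |
| Extended Gini, $2<k\le3$ | $(v/N)^{1/3}$ | $N^{-1/3}+(v/N)^{2/5}$ |
| Extended Gini, $k>3$, with $v\ge N^{1/6}$ | $(v/N)^{1/3}$ | $(v/N)^{(k-1)/(3k-4)}$ |
| Zero weight on the top ranks | $(v/N)^{1/3}$ | $(v/N)^{1/3}$ |

The first row is known. Its lower bound holds for any order of service because each assignment is a classifier trained on at most $N-1$ other individuals.

## 4 Conclusion

Once experimental subjects count, inequality aversion changes both the cost of learning and the way to reduce it. With a fixed order of service, a conventional trial is minimax optimal up to logarithms. With a curved SWF and a rich class of rules, choosing who goes first gives a polynomial improvement.

Our model has bounded outcomes and no cost of waiting, and we do not claim that the design can be computed efficiently. Two questions about rates remain open when the planner chooses the order. One is the exact rate for particular classes, such as linear eligibility scores. The other is the exact rate for $k>3$ when $v<N^{1/6}$.

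## A Appendix: Lemmas and Proofs

We use three published results.

**Fact 1** (Pinelis (1994), Theorem 3.4). Let $\xi_i$ be independent mean-zero elements of a separable Hilbert space, with $\|\xi_i\|\le a$ and $\sum_iE\|\xi_i\|^2\le\sigma^2$. For $x>0$, with probability at least $1-2e^{-x}$, we have $\|\sum_i\xi_i\|\le C(\sigma\sqrt x+ax)$.

**Fact 2** (van der Vaart and Wellner (1996), Theorem 2.7.5). For $0<r\le1$, any set of monotone functions from $[0,1]$ to $[0,1]$ contains an $r$-net in $L^2$ with at most $e^{C/r}$ elements.

**Fact 3** (Cai and Low (2011), Lemma 1, with Bernstein's bound on polynomial approximation of $|x|$). For each even $Q\ge2$ there are symmetric probability measures on $[-1,1]$ whose first $Q$ moments agree and whose mean absolute values differ by at least $c/Q$.

Throughout, $\varphi'$ is the right derivative, and the left derivative at 1.

### A.1 The Upper Bound

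The first lemma controls the variance of comparisons between retained rules.

**Lemma A.1.** *For all $m<M$ and $G,G'\in\mathcal A_m$,*

$$\frac1N\sum_{i\in G\triangle G'}\frac1{q_m(i)}\le\frac{d_m(G,G')^{1/\alpha}}b .$$

*Proof of Lemma A.1.* Move $\nu_m$ toward the point mass at $(G,G')$. The directional derivative of the objective is non-positive, so

$$\sum_i\frac{b+b\,1\{i\in G\triangle G'\}\,d_m(G,G')^{-1/\alpha}-q_m(i)}{q_m(i)}\le0 .$$

Drop the terms $b/q_m(i)$ and rearrange. □

Let $u_i(H)\equiv f_{Z_ii}-f_{H(i)i}$. This is the change in individual $i$'s contribution to the survival function when the coin replaces the rule $H$. It satisfies $\|u_i(H)\|\le1$.

**Lemma A.2.** *If $A$ is large enough, then with probability at least $1-1/N$ the following hold for all $m<M$, $G,G'\in\mathcal G$ and $H\in\mathcal H_{M+2}$:*

*(a) $\big\|N^{-1}\sum_{i\in G\triangle G'}u_i(H)-\frac12(S_{H^-}-S_{H^+})\big\|\le b$;*

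*(b) $\big\|N^{-1}\sum_i(I_{mi}-q_m(i))u_i(H)\big\|\le b$;*

*(c) $\|S^1_H-S_H\|\le\sqrt b/2$;*

*(d) $\|S^{m+1}_G-S_G\|\le\varepsilon_{m+1}$ whenever $G\in\mathcal A_m$.*

*Proof of Lemma A.2.* In this proof, constants do not depend on $A$. Put $\ell\equiv\log N$. Since $b\ge N^{-1/3}$, we have $M\le\ell$. Sauer's lemma gives $|\mathcal G|\le(N+1)^v$. Also $|\mathcal H_{j+1}|\le3|\mathcal G|^2|\mathcal H_j|$, so $\log|\mathcal H_{M+2}|\le Cv\ell^2$. These classes do not depend on the design's randomization. The definition of $b$ gives

$$\frac{v\ell^2}N\le\Big(\frac bA\Big)^2,\qquad\frac{\ell^3v^{1-2/\alpha}}N\le\Big(\frac bA\Big)^3,\qquad\frac{v\ell}N\le\Big(\frac bA\Big)^{3-1/\alpha}. \tag{A.1}$$

Define $\widetilde S_H\equiv2N^{-1}\sum_i1\{Z_i=H(i)\}f_{Z_ii}$. Both $\widetilde S_H-S_H$ and the expression in (a) are averages of $N$ independent centered terms of bounded norm. The same is true of the expression in (b), conditional on all coins and on earlier waves. By Fact 1 with $x=Cv\ell^2$ and a union bound, all their norms are at most $Cb/A$, except with probability $1/(3N)$. For large $A$ this proves (a), (b) and

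$$\|\widetilde S_H-S_H\|\le b/4 . \tag{A.2}$$

Now condition on all coins and on the waves before $m$, and put $\Xi_H\equiv\widehat S^{m+1}_H-\widetilde S_H$. This is a sum of independent centered terms of norm at most $2/(bN)$, with total variance at most $4/(bN)$. For $m=0$, Fact 1 and (A.1) give $\max_{H\in\mathcal H_{M+2}}\|\Xi_H\|\le C\sqrt b/A$, except with probability $1/(3N)$. Truncation at 1 cannot increase the distance to $S_H$, so (c) follows from (A.2).

For (d) we use chaining. If $G,G'\in\mathcal A_m$, the terms of $\Xi_G-\Xi_{G'}$ vanish outside $G\triangle G'$ and have norm at most $2/(bN)$. By Lemma A.1 and Fact 1, with probability at least $1-2e^{-x}$,

$$\|\Xi_G-\Xi_{G'}\|\le C\sqrt{\frac{d_m(G,G')^{1/\alpha}\,x}{bN}}+\frac{Cx}{bN}. \tag{A.3}$$

Let $\psi(s)\equiv(s+\varphi'(s))/(1+L)$, a non-decreasing map into $[0,1]$. By convexity,

$$J(S,S')\le\frac14\int_0^1\big(\varphi'(S)-\varphi'(S')\big)(S-S')\,dy\le C\|\psi(S)-\psi(S')\|^2 .$$

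Equip $\mathcal A_m$ with the pseudometric $\|\psi(S^m_G)-\psi(S^m_{G'})\|$. Each $\psi(S^m_G)$ is monotone. By Fact 2, for $j=0,\dots,j_*\equiv\lceil m/2\rceil$, the set $\mathcal A_m$ has a $2^{-j}$-net of log-cardinality at most $C\min\{2^j,v\ell\}$. For $j=0$ a single element suffices. Let $G_j$ be a nearest point to $G$ in the $j$th net, and write

$$\Xi_G=\Xi_{G_0}+\sum_{j=1}^{j_*}(\Xi_{G_j}-\Xi_{G_{j-1}})+(\Xi_G-\Xi_{G_{j_*}}).$$

Since $\varepsilon_m\le2\cdot4^{-j}$ for $j\le j_*$, we have $d_m(G_j,G_{j-1})\le C4^{-j}$. Apply (A.3) to all links at level $j$ with $x=C(\min\{2^j,v\ell\}+\ell)$. Because $\alpha\ge2$,

$$4^{-j/\alpha}\min\{2^j,v\ell\}\le(v\ell)^{1-2/\alpha}.$$

Each such link is therefore at most $C\sqrt{\ell v^{1-2/\alpha}/(bN)}+Cv\ell/(bN)$. The same bound holds for $\Xi_{G_0}$, by Fact 1 with $x=C\ell$. For the last link, $d_m(G,G_{j_*})\le C\varepsilon_m$, and we take $x=Cv\ell$.

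Except with probability $1/(3N)$ over all waves, it follows that

$$\max_{G\in\mathcal A_m}\|\Xi_G\|\le C\left[\sqrt{\frac{\ell^3v^{1-2/\alpha}}{bN}}+\frac{v\ell^2}{bN}+\sqrt{\frac{\varepsilon_m^{1/\alpha}v\ell}{bN}}\right]\le\frac{C\varepsilon_m}A .$$

The last inequality uses (A.1) and $b\le\varepsilon_m$. For large $A$ the bound is at most $\varepsilon_m/4$. Adding (A.2) proves (d). □

*Proof of Theorem 3.1.* Regret is at most 1, so we may assume $b\le1/4$. Let $G^*$ maximize $W(S_G)$ over $\mathcal G$, with value $W^*$. Work on the event of Lemma A.2.

First we bound the welfare of the final rule. By (d) and induction, for all $m\le M$,

$$G^*\in\mathcal A_m,\qquad\|S^m_G-S_G\|\le\varepsilon_m\ \text{ and }\ W(S_G)\ge W^*-4L\varepsilon_m\ \text{ for all }G\in\mathcal A_m. \tag{A.4}$$

Fix $m<M$, $G,G'\in\mathcal A_m$ and $H\in\mathcal H_{M+1}$. Abbreviate

$$d\equiv d_m(G,G'),\qquad\delta\equiv\|S_{H^+}-S_{H^-}\|,\qquad\hat\delta\equiv\|S^1_{H^+}-S^1_{H^-}\|.$$

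By (A.4), $J(S_G,S_{G'})\le J(S^m_G,S^m_{G'})+2L\varepsilon_m$. By (c), $|\hat\delta-\delta|\le\sqrt b$, so $2^{-\alpha}\hat\delta^\alpha\le\delta^\alpha+b$. Since $b\le\varepsilon_m\le d$, identity (3.1) gives

$$\frac{W(S_{H^+})+W(S_{H^-})}2\ge W^*-6Ld+\lambda\delta^\alpha\ge W^*+\lambda2^{-\alpha}\hat\delta^\alpha-7Ld .$$

Let $\Gamma\equiv b$ if $\Gamma_0=b$, and otherwise let $\Gamma\equiv\Gamma_j$ for the $j$ chosen in Step 3. In the first case (A.4) gives $W(S_{\widehat H})\ge W^*-8Lb$. In the second, the last display applies to the chosen maximizer. In both cases, with $E'$ denoting the average over the final coin,

$$E'\,W(S_{\widehat H})\ge W^*+\Gamma-9Lb . \tag{A.5}$$

Second we bound the cost of the experiment. In both cases $\widehat H$ belongs to some $\mathcal H_{j'}$ with $j'\le M+1$ and $\Gamma_{j'}\le2\Gamma$. Take $H=\widehat H$ in the notation above. For every $m<M$ and $G,G'\in\mathcal A_m$, definition (3.3) gives $\lambda2^{-\alpha}\hat\delta^\alpha\le2\Gamma+7Ld$. Together with (a) and (c), this yields

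$$\Big\|\frac1N\sum_{i\in G\triangle G'}u_i(\widehat H)\Big\|\le\frac{\hat\delta+\sqrt b}2+b\le C(\Gamma+d)^{1/\alpha}.$$

Substitute this into (3.2), and use (b) and $d\ge\varepsilon_m$:

$$\Big\|\frac1N\sum_iI_{mi}\,u_i(\widehat H)\Big\|\le Cb\Big[1+\Big(\frac\Gamma{\varepsilon_m}\Big)^{1/\alpha}\Big]. \tag{A.6}$$

Let $n_i\equiv\sum_mI_{mi}$. The realized survival function is

$$S^\pi=S_{\widehat H}+\frac1N\sum_i1\{n_i\ge1\}\,u_i(\widehat H).$$

Replacing $1\{n_i\ge1\}$ by $n_i$ changes it in norm by at most $U\equiv N^{-1}\sum_i\binom{n_i}2$. The deterministic bound $q_m(i)\le2b\varepsilon_m^{-1/2}$ and successive conditioning give

$$EU\le\Big(\sum_{m<M}2b\varepsilon_m^{-1/2}\Big)^2\le Cb .$$

Summing (A.6) over the geometric sequence $\varepsilon_m\ge b$, we obtain

$$L\|S^\pi-S_{\widehat H}\|\le LU+CMb+Cb^{1-1/\alpha}\Gamma^{1/\alpha}\le LU+CMb+\Gamma, \tag{A.7}$$

where the last step is Young's inequality.

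The term $\Gamma$ cancels between (A.5) and (A.7), leaving $E'W(S^\pi)\ge W^*-LU-CMb$. The complementary event contributes at most $1/N$ to regret. Since $M\le\log N$, the first claim follows.

For the second claim, convexity of $W$ gives $E\max_GW(S_G)\ge\sup_GW_P(G)$ when the population is drawn from $P$. □

### A.2 The Lower Bounds

All lower bounds use one family of populations. Half of the population is a *pivot* group, whose treatment determines the overall outcome distribution. The other half are *probes*. Treating probes is costly when the pivot group is untreated and almost neutral when it is treated.

Choose $h>0$ and $0\le s_3<s_2<s_1$ such that $\varphi$ is not affine on $[s_3,s_3+h]$ and

$$s_3+3h<s_2,\qquad s_2+h<s_1,\qquad s_1+3h<1 .$$

Write $\omega_j\equiv\varphi'(s_j)$. We also require that, for small $x\ge0$,

$$\varphi(s_2+x)-\varphi(s_2)-\omega_2x\le Cx^2,\qquad\varphi(s_3+x)-\varphi(s_3)-\omega_3x\le Cx^a. \tag{A.8}$$

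The three cases of Theorem 3.2(ii) correspond to the following choices.

(a) Take $a=2$. Some $s^\circ\in(0,1)$ has no neighborhood on which $\varphi$ is affine. Choose $h<(1-s^\circ)/8$ and $s_1=s^\circ+5h$. Choose $s_3\in(s^\circ-h,s^\circ)\cap(0,1)$ and $s_2\in(s^\circ+3h,s^\circ+4h)$ at which the monotone function $\varphi'$ is differentiable.

(b) For $\varphi(s)=s^{k-1}$ with $k>3$, take $s_3=0$ and $a=k-1$.

(c) If $\varphi$ vanishes near 0, proceed as in (a) with $s^\circ$ the largest zero of $\varphi$. Take $a=\infty$, with the conventions $x^\infty=0$ and $1/\infty=0$.

In each case $\gamma=1/(3-1/a)$ and $\omega_3<\varphi'(s_3+h)\le\omega_2$. Put $\beta\equiv\omega_3/\omega_2$. In cases (b) and (c), $\beta=0$.

The pivot group is a single covariate value of probability $1/2$. Let $\eta,t\ge0$ and $g\in\mathbb R$ be small, and let $\theta$ be a function of the probes' covariates with $|\theta|\le t$. Outcomes take values in $\{0,\frac13,\frac23,1\}$, and $Y_0,Y_1$ are independent given $X$. The conditional survival functions are as follows.

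| | $y\in[0,\frac13)$ | $y\in[\frac13,\frac23)$ | $y\in[\frac23,1)$ |
|---|---|---|---|
| Pivot, untreated | $s_1$ | $s_2$ | $s_3+2h$ |
| Pivot, treated | $s_1+2\zeta$ | $s_2$ | $s_3$ |
| Probe, untreated | $s_1$ | $s_2$ | $s_3+2\eta$ |
| Probe, treated | $s_1$ | $s_2+2\beta\eta+2\theta(X)$ | $s_3$ |

Consider a rule that treats a fraction $z$ of pivots and a fraction $\mu$ of probes, with $u=E[\theta(X)D\mid\text{probe}]$. Its welfare is $w(z,\mu,u)/3$, where

$$w(z,\mu,u)\equiv\varphi(s_1+\zeta z)+\varphi(s_2+\beta\eta\mu+u)+\varphi\big(s_3+h(1-z)+\eta(1-\mu)\big).$$

Let $w_0\equiv w(0,0,0)$, and define $\zeta$ by $w(1,0,0)=w_0-g$. At $\eta=g=0$, convexity gives a solution $\zeta\in(0,h]$. Since $\omega_1>0$, for small $\eta$ and $g$ the solution lies in $(0,3h/2)$ and is Lipschitz in $(\eta,g)$. The table therefore defines valid distributions.

Write $x_+$ and $x_-$ for positive and negative parts, and set

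$$\bar\theta\equiv E[\theta(X)_+\mid\text{probe}],\qquad\Delta\equiv\omega_2\bar\theta-g .$$

For a design, let $z$ and $\mu$ be $2/N$ times the numbers of treated pivots and treated probes, each truncated at 1. Define

$$V\equiv w\big(z,\mu,\min\{t\mu,\bar\theta\}\big)-w_0 .$$

**Lemma A.3.** *There are $c_0,c_1,C_1>0$ with the following property. Let $\eta,t,|g|\le c_0$ and $Lt\le c_1\eta$, and put $\rho\equiv C_1(\eta^a+t^2)$. Suppose that, on the support of $X$, the class $\mathcal G$ contains the rule treating nobody and the rule treating exactly the pivots and the probes with $\theta>0$. Then every design satisfies*

$$3R(\pi,P)\ge(\Delta-\rho)_+-EV-CN^{-1/2}, \tag{A.9}$$

$$V\le\max\{-c_1z,\ \Delta+\rho-c_1(1-z)\}, \tag{A.10}$$

$$V\le\max\{Lu-c_1\eta\mu,\ \omega_2u-g+\rho\},\quad\text{where }u=\min\{t\mu,\bar\theta\}. \tag{A.11}$$

*Proof of Lemma A.3.* We first show that, for all $\mu\in[0,1]$ and $u\in[0,t]$,

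$$w(0,\mu,u)\le w_0-c_1\eta\mu+Lu,\qquad|w(1,\mu,u)-(w_0-g+\omega_2u)|\le\rho,\qquad w(\tfrac12,\mu,u)\le w_0-c_1. \tag{A.12}$$

By (A.8), $w(0,1,0)-w_0\le(\omega_3-\varphi'(s_3+h))\eta+C\eta^2\le-c_1\eta$. Convexity in $\mu$ and the Lipschitz bound in $u$ give the first inequality. For the second, expand $w(1,\mu,u)-w(1,0,0)$ using (A.8). The linear terms $\omega_2\beta\eta\mu$ and $-\omega_3\eta\mu$ cancel, and the remainder is at most $C(\beta\eta+t)^2+C\eta^a\le\rho$ in absolute value. For the third, take $\eta=g=u=0$. Then $w$ is convex and not affine in $z$, with equal values at 0 and 1, so its midpoint value is strictly lower. The inequality follows by continuity.

Convexity in $z$ and the first two inequalities in (A.12) give (A.11). Next take $u=\min\{t\mu,\bar\theta\}$. The values of $w-w_0$ at $z=0,\frac12,1$ are then at most $0$, $-c_1$ and $\Delta+\rho$. For small $c_0$ we have $|\Delta+\rho|\le c_1/2$, and convexity on each half of $[0,1]$ gives (A.10).

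It remains to prove (A.9). The two rules in the hypothesis show that $3\sup_GW_P(G)\ge w_0+(\Delta-\rho)_+$.

Let $\bar S$ be the average over individuals of the row of the table that corresponds to their covariate and assigned treatment. Given all covariates and the history, the potential outcomes of the next individual still have their conditional law given that individual's covariate. Hence $N(S^\pi-\bar S)$ is a sum of martingale differences of norm at most 1, and $E\|S^\pi-\bar S\|\le N^{-1/2}$.

The realized share of pivots differs from $1/2$ by at most $N^{-1/2}$ in expectation. Moreover,

$$\frac2N\sum_{\text{probes}}\theta(X_i)D_i\le\min\Big\{\frac{2t}N\sum_{\text{probes}}D_i,\ \frac2N\sum_{\text{probes}}\theta(X_i)_+\Big\},$$

and the last average differs from $\bar\theta$ by at most $CN^{-1/2}$ in expectation. Since $\varphi$ is non-decreasing and Lipschitz, $3EW(S^\pi)\le w_0+EV+CN^{-1/2}$. □

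Combining (A.9) and (A.10) gives

$$3R(\pi,P)\ge E\min\{\Delta_++c_1z,\ \Delta_-+c_1(1-z)\}-2\rho-CN^{-1/2}. \tag{A.13}$$

The minimum is non-negative. If at least $n'\le N/2$ pivots are treated, then $z\ge2n'/N$. If at least $n'$ pivots are untreated, then $1-z\ge2n'/N$ up to an error with expectation at most $CN^{-1/2}$.

*Proof of Theorem 3.2(i).* Use case (a) on two shattered points, with $\eta=t=0$ and $g=\pm\delta$, where $\delta\equiv cN^{-1/3}$. Let $n\equiv\lfloor N^{2/3}\rfloor$. With probability tending to one there are at least $n$ pivots. Let $B$ be the event that at least $n/2$ of the first $n$ pivots served are treated.

The two populations differ only in two outcome probabilities of treated pivots. These probabilities are bounded away from zero and differ by at most $C\delta$. By the chain rule, the histories up to the $n$th pivot have Kullback–Leibler divergence at most $Cn\delta^2$. For small $c$, their total variation distance is at most $1/4$, so

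$$P_{g=\delta}(B)+P_{g=-\delta}(B^c)\ge3/4 .$$

Here $\Delta=-g$ and $\rho=0$. By (A.13), three times the sum of the two regrets is at least $\frac12\min\{\delta,c_1n/N\}-CN^{-1/2}$ for large $N$. This proves the claim. □

The remaining proofs hide the function $\theta$ from the planner. Relative to $\theta=0$, the outcome of a treated probe has likelihood ratio $1+\theta(X)\xi(Y)$, where

$$\xi(Y)\equiv\frac{2\cdot1\{Y=2/3\}}{P_0(Y=2/3)}-\frac{2\cdot1\{Y=1/3\}}{P_0(Y=1/3)}$$

and the probabilities are those of a treated probe when $\theta=0$. Under that law, $\xi$ has mean zero and $|\xi|\le C_2$. Let $e_j$ denote the $j$th elementary symmetric polynomial.

**Lemma A.4.** *Let $\xi_1,\dots,\xi_n$ be an adapted sequence of copies of $\xi$, each independent of the past. Let $\sigma_1,\dots,\sigma_n$ be predictable signs and $T\le n$ a stopping time. Then, for $j\ge1$,*

$$E\,|e_j(\sigma_1\xi_1,\dots,\sigma_T\xi_T)|\le C_2^{\,j}\binom nj^{1/2}.$$

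*Proof of Lemma A.4.* The sequence $i\mapsto e_j(\sigma_1\xi_1,\dots,\sigma_i\xi_i)$ is a martingale, so it suffices to bound its second moment at $i=n$. Each $\sigma_i\xi_i$ has conditional mean zero and the same constant conditional variance, which is at most $C_2^2$. Conditioning backward from the last index shows that distinct monomials are orthogonal and that each has second moment at most $C_2^{2j}$. □

*Proof of Theorem 3.2(ii).* Let $p\equiv\lceil3\log_2N\rceil$ and $K\equiv\lfloor v/p\rfloor$. If $K<2$, the claim follows from part (i), because $\gamma\ge1/3$. Assume $K\ge2$.

Let the probes' covariate be uniform on the field with $2^p$ elements. Fix a map $\chi$ from this field to $\{-1,1\}$ that takes each value equally often. Let $\sigma$ be the composition of $\chi$ with a uniformly random polynomial of degree less than $K$. By interpolation, the values of $\sigma$ at any $K$ distinct points are independent fair signs.

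Let $\mathcal G$ consist of the empty set and, for each such $\sigma$, the set containing the pivot and $\{\sigma=1\}$. It has at most $2^{pK}+1$ members, so its VC-dimension is at most $v$. Set

$$t\equiv c_3\Big(\frac KN\Big)^\gamma,\qquad\eta\equiv c_2t^{1/a},\qquad g\equiv\frac{\omega_2t}8,\qquad n\equiv\Big\lfloor c_3N\Big(\frac KN\Big)^{1-2\gamma}\Big\rfloor .$$

Choose $c_2$ and then $c_3$ small enough that Lemma A.3 applies, $\rho\le g/16$ and $2n/N\le1/16$. Note that $nt^2\le c_3^3K$. Since $\gamma(3-1/a)=1$, both $g$ and $\eta n/N$ are of order $(K/N)^\gamma$, which dominates $N^{-1/2}$.

Let $P_0$ be the law with $\theta=0$, and let $\bar P$ be the mixture of the laws with $\theta=t\sigma$. Let $B$ be the event that the design treats at most $n$ probes.

Suppose first that $P_0(B)<1/2$. Under $P_0$ we have $\bar\theta=0$, so (A.11) gives $V\le-\min\{c_1\eta\mu,g/2\}$. By (A.9),

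$$3R(\pi,P_0)\ge\tfrac12\min\{2c_1\eta n/N,\ g/2\}-CN^{-1/2}\ge c(K/N)^\gamma .$$

Suppose instead that $P_0(B)\ge1/2$. Except with probability $1/N$, the probes have distinct covariates. Condition on such covariates and on the design's randomization. Stop the design when it finishes or is about to treat an $(n+1)$th probe. The stopped history determines whether $B$ occurs.

Let $x_1,\dots,x_T$ be the covariates of the treated probes, and let $\xi_1,\dots,\xi_T$ be their values of $\xi$. The likelihood ratio of $\bar P$ to $P_0$ on the stopped history is

$$E_\sigma\prod_{i\le T}\big(1+t\sigma(x_i)\xi_i\big)=1+\sum_{j>K}t^j\,E_\sigma\,e_j\big(\sigma(x_1)\xi_1,\dots,\sigma(x_T)\xi_T\big).$$

The terms of degree $1,\dots,K$ vanish by $K$-wise independence. For each fixed $\sigma$, Lemma A.4 applies under $P_0$, after extending the sequence beyond $T$ with fresh copies of $\xi$. Using $\binom nj\le(en/j)^j$, the total variation distance is at most

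$$\sum_{j>K}\big(eC_2^2nt^2/K\big)^{j/2}\le1/8$$

for small $c_3$. Thus $\bar P(B)\ge3/8-1/N$.

Pairwise independence and Chebyshev's inequality give $\bar\theta\ge t/4$, and hence $\Delta\ge g$, except with probability $4\cdot2^{-p}$. Therefore $\bar P(B\cap\{\Delta\ge g\})\ge1/4$ for large $N$.

On $B$ we have $\mu\le1/16$, so (A.11) gives $V\le0$. In all cases (A.10) gives $V\le\Delta_++\rho$. Averaging (A.9) over $\sigma$, three times the average regret is at least

$$g/4-2\rho-CN^{-1/2}\ge c(K/N)^\gamma .$$

Finally, $K\ge cv/\log N$. □

*Proof of Theorem 2.1.* For the upper bound, let $n$ be the size of the trial. With outcomes in $[0,1]$ and propensity score $1/2$, KT's Theorem 3.1 states that the EWM rule $\widehat G$ satisfies

$$E\,W_P(\widehat G)\ge\sup_{G\in\mathcal G}W_P(G)-CL\sqrt{v/n}.$$

Given the trial data, the mean of $S^\pi$ is within $n/N$ of the survival function induced by $\widehat G$ under $P$. By Jensen's inequality, regret is at most $CL\sqrt{v/n}+Ln/N\le C(v/N)^{1/3}$.

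For the lower bound, let $Q\equiv2\lceil\log_2N\rceil$ and let $C_3$ be a large constant. If $v\le C_3Q^2$, the claim follows from Theorem 3.2(i). Otherwise use case (a) on $v$ shattered points. One is the pivot, and the other $v-1$ are equally likely probe cells. Set

$$r\equiv(v/N)^{1/3},\qquad t\equiv c_4r/Q,\qquad\eta\equiv Lt/c_1,\qquad n\equiv\lfloor rN\rfloor,$$

with $c_4$ small. Under priors 0 and 1, let the cell values of $\theta/t$ be independent draws from the two measures of Fact 3, with prior 1 having the larger mean absolute value.

Choose $g$ so that the two prior means of $\Delta$ are $-2\delta$ and $2\delta$. Then $0\le g\le Lt$ and $ct/Q\le\delta\le Lt$, where $c$ does not depend on $c_4$. The variance of $\Delta$ is at most $L^2t^2/(v-1)$. For large $C_3$, we therefore have $\Delta\le-\delta$ under prior 0 and $\Delta\ge\delta$ under prior 1, each with probability at least $7/8$. For small $c_4$, we also have $\rho\le Ct^2\le\delta/16$ and $\delta\le c_1n/(4N)$.

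In a fixed-order design, the first $n$ assignments are functions of the design's randomization, all covariates, and the potential outcomes of the first $n$ individuals. Among these variables, only the probes' values of $Y_1$ depend on $\theta$. Given the covariates, they are independent across cells under each prior.

Consider a cell containing $n_x$ of the first $n$ individuals. The likelihood ratios of its two mixtures relative to $\theta=0$ agree through degree $Q$. By Lemma A.4, the total variation distance between the mixtures is at most $\sum_{j>Q}(C_2t)^j\binom{n_x}j^{1/2}$. Also

$$E\binom{n_x}j=\binom nj(2v-2)^{-j}\le(n/v)^j.$$

By Jensen's inequality and a sum over cells, the total variation distance between the two laws of the first $n$ assignments and the covariates is at most

$$v\sum_{j>Q}\big(C_2^2t^2n/v\big)^{j/2}\le v\,2^{-Q}\le1/N,$$

because $t^2n/v\le c_4^2$.

Let $B$ be the event that at least $n/8$ pivots among the first $n$ individuals are treated. Except with probability $4/n$, these individuals include at least $n/4$ pivots, and then $B^c$ implies that at least $n/8$ pivots are untreated.

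Under prior 0, the minimum in (A.13) is at least $\delta$ on $B\cap\{\Delta\le-\delta\}$. Under prior 1, it is at least $\delta$ on $B^c\cap\{\Delta\ge\delta\}$ when there are enough pivots, up to the error noted after (A.13). The probabilities of these two events sum to at least $1-1/N-1/4-4/n\ge1/2$. Three times the sum of the two Bayes regrets is therefore at least

$$\frac\delta2-4\rho-CN^{-1/2}\ge\frac{c\,r}{Q^2}$$

for $N\ge N_0$. This proves the lower bound. □
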